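\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\tE{\widetilde{\mathbb{E}}}
\def\SO{\mathsf{SO}}
\def\T{\mathsf{T}}
\def\ii{\mathrm{i}}
\def\der{\mathrm{d}}
\def\cH{\mathcal{H}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{No computer needed: A short proof of uniqueness for the method of double moments in cryo-EM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
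In cryo-electron microscopy (cryo-EM), a molecule is observed through tomographic projections at unknown orientations. Kileel, Mickelin, Singer and Xu showed that a bandlimited molecule is determined, up to rotation and reflection, by the first two moments of a uniformly oriented dataset and the second moment of a dataset with an unknown generic orientation distribution. Their argument relies on solving polynomial systems numerically. We prove the same theorem by elementary linear algebra, with no computer assistance and no Clebsch--Gordan coefficients. Degree two is settled by diagonalizing a $3\times3$ matrix, and a single commutation argument handles every higher degree.
\end{abstract}

\section{Introduction}\label{sec:intro}

Cryo-EM seeks the three-dimensional structure of a molecule from noisy projections of randomly oriented copies of it. The method of moments does so without estimating the individual orientations. When these are uniformly distributed, the second moment of the images leaves one orthogonal matrix undetermined in each spherical harmonic degree \cite{kam}.

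Kileel, Mickelin, Singer and Xu \cite{kmsx} proposed to find the missing matrices from a second dataset, whose orientation distribution is non-uniform and unknown. Their main theorem \cite[Theorem~4.1]{kmsx} states that this generically succeeds. They label its proof as computational, since it uses floating-point calculations on pseudo-random instances.

This paper gives a short and fully rigorous proof. The main observation is that the second moment contains a bilinear form on the harmonics of degree $\ell$ that involves the unknown distribution only up to degree $2\ell-2$. In an induction on $\ell$, this form is already known when it is needed. The missing matrix must therefore \emph{commute} with a known operator, and commutation is a linear condition.

Section~\ref{sec:intro} continues with notation, the model and earlier work. Section~\ref{sec:prelim} rewrites the moment equations and lists the hypotheses. Section~\ref{sec:unique} proves the theorem, and Section~\ref{sec:conclusion} concludes. The appendices prove the three auxiliary statements.

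\subsection{Notation}

Let $\cP_\ell$ be the space of real homogeneous polynomials of degree $\ell$ on $\R^3$, and let $\cH_\ell\subseteq\cP_\ell$ be the harmonic ones. We use the standard facts \cite[Chapter~IV]{sw} that $\cH_\ell$ is an irreducible representation of $\SO(3)$ of dimension $2\ell+1$, and that
\begin{equation}\label{eq:decomp}
\cP_\ell=\cH_\ell\oplus\cH_{\ell-2}\oplus\cdots\qquad\text{as functions on the sphere } S^2 .
\end{equation}
Homogeneous polynomials are identified with symmetric tensors, so that $(a\cdot x)^\ell$ is $a^{\otimes\ell}$. The Frobenius inner product satisfies $\langle a^{\otimes\ell},b^{\otimes\ell}\rangle=(a\cdot b)^\ell$. On $\cH_\ell$ it is a positive multiple of the $L_2(S^2)$ product, by irreducibility. We write $M^\T$ for the adjoint of $M$. Dot products, inner products and adjoints are extended to complex vectors \emph{bilinearly}, without conjugation. A vector $a\in\C^3$ is \emph{isotropic} if $a\cdot a=0$, and then $a^{\otimes\ell}$ is harmonic.

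\subsection{Image formation model}

Let $\Phi:\R^3\to\R$ be the structure, and let $\rho$ be the density of the rotation $R\in\SO(3)$ with respect to the Haar probability measure. By the Fourier slice theorem, a noiseless image has Fourier transform $\omega\mapsto\widehat\Phi(R\omega)$, for $\omega\in\R^2\times\{0\}$. The debiased population moments are thus
\[
m_1[\Phi,\rho](\omega)=\int\widehat\Phi(R\omega)\rho(R)\,\der R,\qquad
m_2[\Phi,\rho](\omega,\omega')=\int\widehat\Phi(R\omega)\overline{\widehat\Phi(R\omega')}\rho(R)\,\der R .
\]
For $S\in\SO(3)$, \emph{rotating} the pair $(\Phi,\rho)$ to $(\Phi(S\,\cdot),\rho(S\,\cdot))$ changes neither moment.

\subsection{Existing methods}

\paragraph{A single dataset.}
The orthogonal ambiguity was found by Kam \cite{kam}; see also \cite{bzs}. Sharon et al.\ \cite{sharon} proved uniqueness from two moments for a known distribution that is not in-plane uniform. They diagonalize an operator built from the second moment, an idea related to the one used here. More recently, frequency marching has given uniqueness from a non-uniform second moment in the model without projection \cite{bekks}, and from three projected moments under the uniform distribution \cite{balanov}. None of these results covers the present setting.

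\paragraph{Two datasets.}
The only earlier proof we know is that of \cite{kmsx}. It expands the second moment in Clebsch--Gordan coefficients and inducts on the bandlimit $L$. The base case $L=3$ is a system of $331$ polynomial equations in $101$ unknowns, solved in stages on a random instance by homotopy continuation. The induction step needs a rank lemma, which is checked on random instances for $L=4,5$ and by diagonal dominance for $L\ge6$.

\subsection{Contributions}

\begin{itemize}
\item We replace the numerical base case by a direct argument about symmetric $3\times3$ matrices.
\item We treat all degrees $\ell\ge3$ by one argument. Its genericity hypothesis is verified on one example, in which the relevant operator cyclically permutes a basis up to scalars.
\end{itemize}

Several ideas are borrowed. From \cite{kmsx} we keep the reduction to Kam's matrices, the induction on the degree, and the device of testing a rank condition on a complex example with two nonzero coefficients. Their base case also eliminates the top-degree coefficients of the distribution, and our form $\beta$ below performs such an elimination in closed form. This form is a contraction of the classical second transvectant \cite[Chapter~5]{olver}. The description of harmonics by isotropic vectors is classical (see \cite{dowker}), as is diagonalizing a quadratic form to reduce rotations to a finite group (see \cite{ghp}). No result of \cite{kmsx} is used.

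\section{Preliminaries}\label{sec:prelim}

\subsection{Representation of structure}

A structure has \emph{bandlimit} $L$ if $\widehat\Phi$ is supported in a ball of radius $r_{\max}$ and
\[
\widehat\Phi(rx)=\sum_{\ell=0}^L\sum_{m=-\ell}^{\ell}A_\ell^m(r)Y_\ell^m(x)=\sum_{\ell=0}^L\ii^\ell f_{\ell,r}(x),\qquad x\in S^2,\quad 0\le r\le r_{\max}.
\]
Here the $Y_\ell^m$ are the spherical harmonics. The components $f_{\ell,r}\in\cH_\ell$ are real because $\Phi$ is.

We will need one explicit basis of $\cH_\ell\otimes\C$. The vector $a(s)=(1-s^2,\ \ii(1+s^2),\ 2s)$ satisfies $a(s)\cdot a(t)=-2(s-t)^2$, and in particular is isotropic. Define harmonics $h_j$ by
\begin{equation}\label{eq:basis}
a(s)^{\otimes\ell}=\sum_{j=0}^{2\ell}s^jh_j .
\end{equation}
Comparing coefficients in $\langle a(s)^{\otimes\ell},a(t)^{\otimes\ell}\rangle=(-2)^\ell(s-t)^{2\ell}$ gives
\begin{equation}\label{eq:gram}
\langle h_j,h_k\rangle\ne0\iff j+k=2\ell .
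\end{equation}
So the $h_j$ form a basis, and the tensors $a^{\otimes\ell}$ with $a$ isotropic span $\cH_\ell\otimes\C$.

\subsection{Representation of rotation distribution}\label{sec:dist}

Throughout, $u$ is the third column of $R$, that is, the viewing direction. A density is \emph{in-plane uniform} if it depends only on $u$, and we then write it as $\rho(u)$. Such a density is \emph{chirality invariant} if $\rho(-u)=\rho(u)$.\footnote{This says that the harmonic coefficients of odd degree vanish, which is how \cite{kmsx} uses the condition in its hypotheses and proof. The formula $\rho(R)=\rho(JRJ)$ with $J=\diag(1,1,-1)$, also displayed there, would literally remove the coefficients of odd \emph{order}. That is incompatible with the genericity assumed there.} Let $\rho^{\downarrow2L}$ be its spherical harmonic expansion truncated at degree $2L$. Its constant term is $1$, and its coefficients of degrees $2,4,\dots,2L$ form a vector $B\in\C^{2L^2+3L}$.

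A property holds for \emph{generic} $B$ if it holds on a nonempty Zariski-open subset of $\C^{2L^2+3L}$. Real densities fill out an open piece of a real form of this space, so almost all of them lie in any such subset.

By \eqref{eq:decomp}, knowing $B$ is the same as knowing the expectation $q\mapsto\int q(u)\rho(R)\,\der R$ on $\cP_{2L}$. For $d\le L$, the expectation on $\cP_{2d}$ depends affinely on $B$. As $B$ ranges over $\C^{2L^2+3L}$, it ranges over all linear functionals
\begin{equation}\label{eq:functional}
\lambda:\cP_{2d}\to\C\qquad\text{with}\qquad\lambda(|u|^{2d})=1 .
\end{equation}
Hence a Zariski-open condition on this expectation is generic once a single such $\lambda$ satisfies it.

\subsection{Expressions for moments}

Let $\rho_1$ be the uniform density. We compare two pairs $(\Phi,\rho_2)$ and $(\tilde\Phi,\tilde\rho_2)$ satisfying
\begin{equation}\label{eq:match}
m_1[\tilde\Phi,\rho_1]=m_1[\Phi,\rho_1],\qquad m_2[\tilde\Phi,\rho_1]=m_2[\Phi,\rho_1],\qquad m_2[\tilde\Phi,\tilde\rho_2]=m_2[\Phi,\rho_2].
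\end{equation}
Write $\E$ and $\tE$ for expectation under $\rho_2$ and $\tilde\rho_2$. The \emph{slice} of $f\in\cP_\ell$ is the binary form $f_R(x_1,x_2)=f(R(x_1,x_2,0))$. The next statement is Kam's reduction, and is proved in Appendix~\ref{app:prelim}.

\begin{proposition}\label{prop:kam}
Let $\Phi$ and $\tilde\Phi$ have bandlimit $L$, let the radial functions $A_\ell^m$ of $\Phi$ be linearly independent, and assume \eqref{eq:match}. Then $\tilde f_{\ell,r}=T_\ell f_{\ell,r}$ for orthogonal maps $T_\ell$ of $\cH_\ell$, with $T_0=1$. Let $T=\bigoplus_\ell T_\ell$ act on each $\cP_\ell$ through \eqref{eq:decomp}. For all $\ell,\ell'\le L$, all $f\in\cP_\ell$ and $g\in\cP_{\ell'}$, and every bilinear form $\theta$ on pairs of binary forms of these degrees,
\begin{equation}\label{eq:key}
\tE\,\theta\big((Tf)_R,(Tg)_R\big)=\E\,\theta(f_R,g_R).
\end{equation}
\end{proposition}

We single out three forms. Recall that a polynomial homogeneous of degree $\ell$ in $a$ and degree $\ell'$ in $b$ is the value at $(a^{\otimes\ell},b^{\otimes\ell'})$ of a unique bilinear form on symmetric tensors. Put $[a,b]_u=(a\cdot b)(u\cdot u)-(a\cdot u)(b\cdot u)$, and for $\ell\ge3$ define
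\begin{equation}\label{eq:forms}
\begin{aligned}
\alpha_u(a^{\otimes\ell},b^{\otimes\ell})&=[a,b]_u^{\ell},\\
\beta_u(a^{\otimes\ell},b^{\otimes\ell})&=\det(a,b,u)^2\,[a,b]_u^{\ell-2},\\
\gamma_u(a^{\otimes\ell},b^{\otimes(\ell-2)})&=[a,a]_u\,[a,b]_u^{\ell-2}.
\end{aligned}
\end{equation}
The slice of $a^{\otimes\ell}$ is $a_R^{\otimes\ell}$, where $a_R$ consists of the first two coordinates of $R^\T a$. When $u$ is the third column of $R$, we have $[a,b]_u=a_R\cdot b_R$ and $\det(a,b,u)=\det(a_R,b_R)$. Each form in \eqref{eq:forms} is therefore a fixed bilinear form of the two slices, and \eqref{eq:key} applies to it.

The point of these choices is that $\beta_u$ and $\gamma_u$ have degree only $2\ell-2$ in $u$. Thus the operators $K_\ell:\cH_\ell\to\cH_\ell$ and $C_\ell:\cH_{\ell-2}\to\cH_\ell$ defined by
\begin{equation}\label{eq:KC}
\langle f,K_\ell\, g\rangle=\E\,\beta_u(f,g),\qquad\langle f,C_\ell\, g\rangle=\E\,\gamma_u(f,g)
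\end{equation}
depend only on the restriction of $\E$ to $\cP_{2\ell-2}$, and they do so linearly.

\subsection{Formal problem statement}

The problem is to describe all solutions $(\tilde\Phi,\tilde\rho_2)$ of \eqref{eq:match}. The hypotheses are those of \cite[Assumption~2.5]{kmsx}, except that $\rho_2$ need not be bandlimited.

\begin{assumption}\label{ass}
The structure $\Phi$ has bandlimit $L\ge3$, and its radial functions $A_\ell^m$ are linearly independent. The density $\rho_1$ is uniform. The density $\rho_2$ is in-plane uniform and chirality invariant, and its coefficient vector $B$ is generic.
\end{assumption}

\section{Uniqueness Theorem}\label{sec:unique}

\begin{theorem}[{\cite[Theorem~4.1]{kmsx}}]\label{thm:main}
Let $\Phi,\rho_1,\rho_2$ satisfy Assumption~\ref{ass}. Suppose that \eqref{eq:match} holds for a structure $\tilde\Phi$ of bandlimit $L$ and an in-plane uniform, chirality invariant density $\tilde\rho_2$. Then there is a $Q\in\mathsf{O}(3)$ such that
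\[
\tilde\Phi(x)=\Phi(Qx)\qquad\text{and}\qquad\tilde\rho_2^{\downarrow2L}(u)=\rho_2^{\downarrow2L}(Qu).
\]
\end{theorem}

Genericity enters only through the following two lemmas, proved in Appendix~\ref{app:unique}. Let $\Sigma=\E[uu^\T]$.

\begin{lemma}\label{lem:two}
For generic $B$, the vector $\E\big[\det(u,\Sigma u,\Sigma^2u)\,u\big]$ is nonzero.
\end{lemma}

\begin{lemma}\label{lem:comm}
Let $3\le\ell\le L$. For generic $B$, the map $C_\ell$ is injective, and only scalar operators commute with both $K_\ell$ and $C_\ell C_\ell^\T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $B$ satisfying both lemmas, and take $T$ from Proposition~\ref{prop:kam}. We are free to rotate $(\tilde\Phi,\tilde\rho_2)$ by any $S\in\SO(3)$. This preserves \eqref{eq:match}, and replaces $Tf$ by $(Tf)\circ S$ and $\tilde\Sigma=\tE[uu^\T]$ by $S^\T\tilde\Sigma S$.

\medskip\noindent\textbf{Step 1: Degree two.}
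We show that, after rotating, $T_2=I$ and $\tE=\E$ on $\cP_4$.

Identify $\cP_2$ with the symmetric $3\times3$ matrices, so that $\cH_2$ consists of the traceless ones. On this space $T$ is orthogonal and fixes $I$, so it preserves the trace. The slice $A_R$ is the upper left $2\times2$ block of $R^\T AR$. Hence
\begin{align*}
u^\T Au&=\Tr\big((\tfrac12\Tr(A)I-A)_R\big),\\
2\,u^\T AA'u&=\Tr(AA')+(u^\T Au)(u^\T A'u)-\Tr(A_RA'_R).
\end{align*}
Since $T$ commutes with $A\mapsto\frac12\Tr(A)I-A$, the first identity and \eqref{eq:key} give
\begin{equation}\label{eq:quartic}
\tE\big[(Tf)(u)\,(Tg)(u)\big]=\E\big[f(u)\,g(u)\big]\qquad\text{for all }f,g\in\cP_2 .
\end{equation}
Take expectations in the second identity. Orthogonality, \eqref{eq:quartic} and \eqref{eq:key} match the three terms on its right side, so $\Tr(\tilde\Sigma\,(TA)(TA'))=\Tr(\Sigma AA')$ for all $A,A'$. As $T$ is orthogonal, this means
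\begin{equation}\label{eq:jordan}
T(\Sigma A+A\Sigma)=\tilde\Sigma\,(TA)+(TA)\,\tilde\Sigma .
\end{equation}
Starting from $TI=I$, we get $T(\Sigma^n)=\tilde\Sigma^n$ for every $n$. Taking traces shows that $\Sigma$ and $\tilde\Sigma$ have the same eigenvalues. We rotate so that $\tilde\Sigma=\Sigma$.

Choose positively oriented orthonormal coordinates in which $\Sigma=\diag(\sigma_1,\sigma_2,\sigma_3)$. By Vandermonde's formula, the vector in Lemma~\ref{lem:two} equals
\[
\prod_{j<k}(\sigma_k-\sigma_j)\cdot\E[u_1u_2u_3\,u].
\]
So the $\sigma_j$ are distinct and, after a cyclic relabeling, $\E[u_1^2u_2u_3]\ne0$. The map $T$ fixes $I,\Sigma,\Sigma^2$, and hence every diagonal matrix. The orthogonal complement of the diagonal matrices has basis $x_2x_3,\ x_1x_3,\ x_1x_2$. These are eigenvectors of $A\mapsto\Sigma A+A\Sigma$ with the distinct eigenvalues $\sigma_2+\sigma_3$, $\sigma_1+\sigma_3$, $\sigma_1+\sigma_2$. By \eqref{eq:jordan}, $T$ multiplies them by signs $\delta_1,\delta_2,\delta_3$, respectively.

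Now apply \eqref{eq:quartic} to the two factorizations $x_1^2\cdot x_2x_3=x_1x_3\cdot x_1x_2$:
\[
\delta_1\,\tE[u_1^2u_2u_3]=\E[u_1^2u_2u_3]=\delta_2\delta_3\,\tE[u_1^2u_2u_3].
\]
The middle term is nonzero, so $\delta_1\delta_2\delta_3=1$. Thus $D=\diag(\delta_1,\delta_2,\delta_3)$ lies in $\SO(3)$, and $Tf=f\circ D$ on $\cP_2$. Rotating by $D$ makes $T_2=I$. Products of quadratics span $\cP_4$, so \eqref{eq:quartic} then gives $\tE=\E$ on $\cP_4$.

\medskip\noindent\textbf{Step 2: All higher degrees.}
Let $3\le\ell\le L$, and assume that $\tE=\E$ on $\cP_{2\ell-2}$. Then both densities give the same operators $K_\ell$ and $C_\ell$ in \eqref{eq:KC}. Applying \eqref{eq:key} to $\beta$ and $\gamma$ yields
\[
T_\ell^\T K_\ell T_\ell=K_\ell,\qquad T_\ell^\T C_\ell T_{\ell-2}=C_\ell .
\]
So $T_\ell$ commutes with $K_\ell$ and with $C_\ell C_\ell^\T$. By Lemma~\ref{lem:comm}, $T_\ell=\epsilon_\ell I$ for a sign $\epsilon_\ell$. Since $C_\ell$ is injective, also $T_{\ell-2}=\epsilon_\ell I$.

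Next apply \eqref{eq:key} to $\alpha$, with $f=g=a^{\otimes\ell}$ and $a$ isotropic. Here $\alpha_u(f,f)=(-1)^\ell(a\cdot u)^{2\ell}$, so $\tE(a\cdot u)^{2\ell}=\E(a\cdot u)^{2\ell}$. These polynomials span $\cH_{2\ell}\otimes\C$. By \eqref{eq:decomp}, $\tE=\E$ on $\cP_{2\ell}$, and the induction continues.

\medskip
We conclude that $\tE=\E$ on $\cP_{2L}$, and that $T_\ell=\epsilon^\ell I$ for all $\ell\le L$, where $\epsilon=\epsilon_3$. That is, $\tilde\rho_2^{\downarrow2L}=\rho_2^{\downarrow2L}$ and $\tilde\Phi(x)=\Phi(\epsilon x)$. Since $\rho_2^{\downarrow 2L}$ is even, undoing the rotations of Step~1 gives the theorem.
\end{proof}

\begin{remark}
The generic set is explicit. It does not depend on $\Phi$, and it constrains only the coefficients of $\rho_2$ of degree at most $2L-2$. No genericity is required of $(\tilde\Phi,\tilde\rho_2)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

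Uniqueness for the method of double moments reduces to one eigendecomposition in degree two, followed by linear equations in each higher degree. A natural next question is how well conditioned these equations are for the orientation distributions met in practice.

\appendix

\section{Proof for Section~\ref{sec:prelim}}\label{app:prelim}

\begin{proof}[Proof of Proposition~\ref{prop:kam}]
Let $x,y$ be unit vectors in $\R^2\times\{0\}$. Schur orthogonality and the addition theorem for spherical harmonics give
\[
m_1[\Phi,\rho_1](rx)=f_{0,r},\qquad
m_2[\Phi,\rho_1](rx,r'y)=\sum_{\ell=0}^L c_\ell\,\langle f_{\ell,r},f_{\ell,r'}\rangle\,P_\ell(x\cdot y),
\]
where $c_\ell>0$ and $P_\ell$ is the Legendre polynomial. The $P_\ell$ are linearly independent, so the families $(f_{\ell,r})_r$ and $(\tilde f_{\ell,r})_r$ have the same inner products. They therefore differ by an orthogonal map $T_\ell$. The first moment allows us to take $T_0=1$.

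The last equation of \eqref{eq:match} now says that
\[
\tE\big[(TF)(Rx)\,\overline{(TG)(Ry)}\big]=\E\big[F(Rx)\,\overline{G(Ry)}\big]
\]
whenever $F$ and $G$ are among the functions $\widehat\Phi(r\,\cdot)$ on $S^2$. These functions span $\bigoplus_{\ell\le L}\cH_\ell\otimes\C$, because the radial functions are linearly independent. So the identity holds for all $F,G$ in that space. Taking $F=f$ and $G=g$ proves \eqref{eq:key} when $\theta$ is a product of two evaluations at points of the unit circle. Such products span all bilinear forms, since a binary form is determined by its values on the circle.
\end{proof}

\section{Proofs for Section~\ref{sec:unique}}\label{app:unique}

The conditions in both lemmas are Zariski-open. In Lemma~\ref{lem:two}, the vector is a polynomial in $\E|_{\cP_4}$, since $\Sigma=\E[|u|^2uu^\T]$. In Lemma~\ref{lem:comm}, the conditions say that $C_\ell$ has rank $2\ell-3$ and that the linear map
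\[
X\mapsto(XK_\ell-K_\ell X,\ XC_\ell C_\ell^\T-C_\ell C_\ell^\T X)
\]
has rank at least $(2\ell+1)^2-1$. By Section~\ref{sec:dist}, it is enough in each case to find one functional $\lambda$ as in \eqref{eq:functional} that satisfies the condition in place of $\E$.

\subsection{Proof of Lemma~\ref{lem:two}}

Set $\lambda(u_j^4)=j/6$ for $j=1,2,3$, set $\lambda(u_1^2u_2u_3)=1$ and $\lambda(u_2^3u_3)=-1$, and let $\lambda$ vanish on the other quartic monomials. Then $\lambda(|u|^4)=1$ and $\Sigma=\frac16\diag(1,2,3)$. So $\det(u,\Sigma u,\Sigma^2u)$ is a nonzero multiple of $u_1u_2u_3$, and the first coordinate of the vector is nonzero. \qed

\subsection{Proof of Lemma~\ref{lem:comm}}

The conditions are open and are unchanged by rescaling $\lambda$, so we may ignore the normalization in \eqref{eq:functional}. Let $u(z)=(z^2-1,\ \ii(z^2+1),\ -2z)$. For $q\in\cP_{2\ell-2}$, define
\[
\lambda(q)=\text{the sum of the coefficients of $z^{\ell-3}$ and $z^{3\ell-2}$ in }q(u(z)).
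\]
Let $K$ and $C$ be the operators \eqref{eq:KC} for this $\lambda$. We compute them in the bases \eqref{eq:basis}, written $h_j$ in degree $\ell$ and $h'_k$ in degree $\ell-2$. The symbol $\doteq$ means equality up to a nonzero constant factor.

For isotropic $a,b,u$ we have $[a,b]_u=-(a\cdot u)(b\cdot u)$, and the Gram determinant gives $\det(a,b,u)^2=2(a\cdot b)(a\cdot u)(b\cdot u)$. The vector $u(z)$ is isotropic, and $a(s)\cdot u(z)=-2(1+sz)^2$. Hence
\begin{align*}
\beta_{u(z)}\big(a(s)^{\otimes\ell},a(t)^{\otimes\ell}\big)&\doteq(s-t)^2(1+sz)^{2\ell-2}(1+tz)^{2\ell-2},\\
\gamma_{u(z)}\big(a(s)^{\otimes\ell},a(t)^{\otimes(\ell-2)}\big)&\doteq(1+sz)^{2\ell}(1+tz)^{2\ell-4}.
\end{align*}
Put $d=2\ell$ and $n=j+k$. The coefficients of $s^jt^k$ show that $\beta_{u(z)}(h_j,h_k)\doteq\kappa_{jk}z^{n-2}$ and $\gamma_{u(z)}(h_j,h'_k)\doteq z^n$, where
\begin{align*}
\kappa_{jk}&=\binom{d-2}{j-2}\binom{d-2}{k}-2\binom{d-2}{j-1}\binom{d-2}{k-1}+\binom{d-2}{j}\binom{d-2}{k-2}\\
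&=\binom dj\binom dk\,\frac{(4\ell-1)(j-k)^2-n(4\ell-n)}{2d^2(d-1)} .
\end{align*}
For $\beta$, the functional $\lambda$ selects $n=\ell-1$ and $n=3\ell$. In both cases $\kappa_{jk}\ne0$. Otherwise $4\ell-1$ would divide $16\,n(4\ell-n)$, which is congruent modulo $4\ell-1$ to $-21$ in the first case and to $3$ in the second. But none of the numbers $4\ell-1=11,15,19,23,\dots$ divides $21$.

Read the indices of the $h_j$ modulo $2\ell+1$. We have shown that
\[
\langle h_j,Kh_k\rangle\ne0\iff j+k\equiv\ell-1,\qquad
\langle h_j,Ch'_k\rangle\ne0\iff j+k\equiv\ell-3 .
\]
By \eqref{eq:gram}, $\langle h_j,h_k\rangle\ne0$ exactly when $j+k\equiv-1$. Therefore
\[
Kh_k\doteq h_{k-\ell},\qquad K^2h_k\doteq h_{k+1},\qquad Ch'_k\doteq h_{k+2-\ell}\quad(0\le k\le2\ell-4).
\]
In particular $C$ is injective, and
\[
N:=\ker CC^\T=\ker C^\T=\operatorname{span}(h_{\ell-2},h_{\ell-1},h_\ell,h_{\ell+1}).
\]

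Suppose that $X$ commutes with $K$ and $CC^\T$. Then $X$ preserves $N$, and hence also $K^6N=\operatorname{span}(h_{\ell+1},\dots,h_{\ell+4})$. Since $2\ell+1\ge7$, these two spaces meet exactly in the line through $h_{\ell+1}$. So $Xh_{\ell+1}=\mu h_{\ell+1}$ for a scalar $\mu$. Applying the powers of $K^2$ gives $Xh_j=\mu h_j$ for every $j$, that is, $X=\mu I$. \qed

\end{document}
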